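# The Query Complexity of Monotone Optimisation and the Value of Learned Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

A global solver for a monotone problem must prove that no better feasible point exists, and each step of that proof costs an evaluation of the constraint. A learned model of the constraint can suggest where to evaluate, but it has not been known how much such a model can save. We answer this question by comparing solvers with the smallest *polyblock certificate* of the instance, whose size $k$ is exactly the cost of a solver holding a perfect model. On a grid in $n$ dimensions, over a wide range of $k$ and of grid resolutions, we prove that the optimal cost without a model is
$$k\cdot\Big(1+\sqrt{\tfrac{\ln k}{n}}\Big)^{\Theta(n)}.$$
When $k$ is superpolynomial and subexponential in $n$, we also find the constant in the exponent: the cost is
$$\exp\Big(\big(\tfrac{\pi}{\sqrt6}+o(1)\big)\sqrt{n\ln k}\Big).$$
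One deterministic algorithm attains both bounds using only feasibility tests. The lower bounds hold for randomised algorithms with an exact radial inverse oracle and the objective $\sum_i x_i$. Thus every instance with a subexponential certificate can be certified with subexponentially many evaluations. A perfect model can save a superpolynomial factor in high dimension, but only a polylogarithmic factor in fixed dimension.

## 1 Introduction

Problems in power control, resource allocation and simulation-based design are often non-convex but monotone. The *Polyblock Outer Approximation* (POA) algorithm of Tuy (2000) solves them globally. It repeatedly finds an infeasible point and discards the cone above it, so that the discarded cones prove an upper bound on the optimum. Explicit iteration bounds are available for refined versions of POA (Rashwan, 2026). These are worst-case bounds, at least exponential in the dimension, and they do not improve when a few cones would suffice.

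Rashwan et al. (2026) observed that POA uses its constraint only through the *radial inverse*, and they trained networks to predict this quantity. Their guarantees for the true problem require the model to be uniformly accurate. Without such a promise, the cones proposed by a model must be checked against the true constraint. The model is then advice about where to look, and its value is the number of evaluations it saves over the best solver that has no advice. Determining this value requires an instance-dependent complexity theory for monotone optimisation.

Such a theory exists for certified Lipschitz optimisation (Bachoc et al., 2021; Zhao, 2026), where the analysis rests on packings by balls and allows factors exponential in the dimension. It also exists for approximating monotone functions of one variable (Gaillard et al., 2023). Blanc et al. (2022) and Gupta and Manoj (2022) certify the value of a monotone Boolean function at a single input. Here an entire superlevel set of the objective must be covered by cones. Learning the whole constraint, as one learns a monotone DNF (Angluin, 1988), is too expensive, because a few useful cones may be hidden among exponentially many others.

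Our key observation is that the cost is governed by an extremal problem. Suppose two independent random points satisfy $Z\le X$ with probability $1/k$. How much of the mass of $Z$ can be placed below a single point while as much of the mass of $X$ lies above it? On the Boolean cube this is a question about disjoint sets. Hunter et al. (2024, Theorem 1.10) proved the bound $\exp(-O(\sqrt{n\ln k}))$ there, settling a conjecture of Singer and Sudan. The same square-root scale appears in the communication complexity of disjointness (Babai et al., 1986; Bottesch et al., 2015). We extend the bound to arbitrary grids, with no loss in the resolution, and determine the sharp constant both for fine grids and for the cube.

### 1.1 Contributions

- We show that the smallest certificate is exactly what a sound solver pays when it has a perfect model (Proposition 1).
- We determine the query complexity without a model, up to constants in the exponent of the overhead, and with the exact constant in the subexponential range (Theorem 1).
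- We solve the extremal problem above. The constant is $\pi/\sqrt6$ on fine grids, where the extremal example comes from integer partitions, and $\ln2$ on the cube (Theorem 2).
- We give an anytime outer-approximation algorithm that attains these bounds without knowing $k$ and without any continuity assumption (Theorem 3).

## 2 Preliminaries

### 2.1 Monotone optimisation

**Notation.** Vectors are ordered coordinatewise, and $\lceil v\rceil$ rounds each coordinate up. For a measure $\nu$, write $\nu(\le p):=\nu\{z:z\le p\}$, and define $\nu(\ge p)$ similarly. The letters $c,C$ denote positive absolute constants. We set
$$\zeta:=\frac{\pi^2}{6},\qquad \Psi(n,k):=n\ln\Big(1+\sqrt{\tfrac{\ln k}{n}}\Big).$$

**Monotone problems.** Let $\mathcal X:=\{0,\dots,M-1\}^n$ with $M\ge2$. We study
$$f^\star:=\max\{f(x):x\in\mathcal X\cap\mathcal H\cap\mathcal G\},\qquad \mathcal G:=\{x\in\mathbb R^n_+:g(x)\le u\}.$$
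Here $f$ and $g$ are increasing, $\mathcal H$ is upward closed, and the feasible set is non-empty. As in Rashwan et al. (2026), only $g$ is unknown. A grid optimum is at least as good as every real point $x\in\mathcal H\cap[0,M-1]^n$ with $x+\mathbf 1\in\mathcal G$. After rescaling, it is therefore a relaxed solution of the continuous problem in the sense of Rashwan (2026).

**Queries.** A *query* returns either a value $g(v)$ or a radial inverse
$$\rho_g(v,y):=\inf\{r>0:g(v/r)\le y\},$$
for any chosen $v\in\mathbb R^n_+$ and $y\in\mathbb R$. A *feasibility test* is the weaker operation of asking whether a grid point lies in $\mathcal G$. Computation between queries is not charged.

### 2.2 Certificates and learned models

A *cut* is a point $z\in\mathcal X\setminus\mathcal G$. It *covers* every $x\ge z$, and all such points are infeasible. A *$\tau$-certificate* is a set of cuts that covers
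$$U_\tau:=\{x\in\mathcal X\cap\mathcal H:f(x)>\tau\}.$$
Let $\kappa(\tau)$ be the smallest size of a $\tau$-certificate. It is finite exactly when $f^\star\le\tau$.

A solver may be given any model of $g$ in advance. We call it *sound* if it never announces a false upper bound on $f^\star$, even when the model is wrong.

**Proposition 1 (Cost with a perfect model).** *A sound solver makes at least $\kappa(\tau)$ queries before announcing $f^\star\le\tau$. There is a sound solver that needs only $\kappa(\tau)$ queries when its model is exact.*

Plain POA can be very far from this benchmark. Put $m=M-1\ge2$, $f(x)=x_1$, $\mathcal H=\{x\ge\mathbf 1\}$ and $\mathcal G=[0,m-1]\times[0,m]^{n-1}$. The single cut $me_1$ certifies the optimum. Started from $m\mathbf 1$, POA projects each vertex with $x_1=m$ by the factor $1-1/m$. Its vertices therefore have coordinates $m(1-1/m)^j$, and each iteration removes one such point from the face $\{x_1=m\}\cap\mathcal H$. At least $(m/2)^{n-1}$ iterations pass before its upper bound moves.

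## 3 The query complexity of certified monotone optimisation

Let $Q(n,M,k)$ be the least $q$ such that, for every $f,\mathcal H,u$ and $\tau$, some randomised algorithm making at most $q$ queries

- accepts with probability at least $2/3$ whenever $\kappa(\tau)\le k$, and
- accepts with probability at most $1/3$ whenever $f^\star>\tau$.

This algorithm is told $k$ and $\tau$ and is allowed to err. Lower bounds on $Q$ therefore apply to every solver that reports valid upper bounds.

**Theorem 1 (Query complexity).**

1. *For all sufficiently large $n$, and all $k,M$ with $n^3\le k\le M\le k^n$,*
$$k\,e^{c\Psi(n,k)}\le Q(n,M,k)\le k\,e^{C\Psi(n,k)}.$$
2. *If $\ln k/\ln n\to\infty$, $\ln k/n\to0$ and $n^2\le M\le k^n$, then*
$$Q(n,M,k)=\exp\Big(\big(\tfrac{\pi}{\sqrt6}+o(1)\big)\sqrt{n\ln k}\Big).$$
3. *In the same range of $k$, binary variables give $Q(n,2,k)=2^{(1+o(1))\sqrt{n\ln k}}$.*

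*The upper bounds are attained by one sound deterministic algorithm that uses only feasibility tests. The lower bounds hold for $f(x)=\sum_ix_i$ and $\mathcal H=\mathbb R^n_+$.*

By Proposition 1, the ratio $Q/k$ is the worst-case value of a perfect model. It is $\exp(\Theta(\sqrt{n\ln k}))$ for $k\le e^n$, and $(\ln k)^{\Theta(n)}$ when $n$ is fixed and $k\to\infty$. In contrast, replacing feasibility tests by exact projections leaves all three bounds unchanged.

Section 4 develops the upper bounds and Section 5 the lower bounds. All proofs are in Appendix A.

## 4 Outer approximation with balanced pivots

### 4.1 Balanced pivots

Let $\nu,\mu$ be probability measures on $\mathcal X$. Their *density* is $\Pr(Z\le X)$ for independent $Z\sim\nu$ and $X\sim\mu$. The *balance* of a point $p\in\mathcal X$, which we call a *pivot*, is
$$\min\{\nu(\le p),\ \mu(\ge p)\}.$$
In the algorithm, $\nu$ describes candidate cuts and $\mu$ describes points that still need covering. If $p\in\mathcal G$, all candidates below $p$ are ruled out. Otherwise, all points above $p$ are covered. A pivot with large balance therefore makes progress on either answer.

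Let $\beta(n,M,k)$ be the largest number such that every pair of density at least $1/k$ has a pivot with at least that balance.

**Theorem 2 (Existence of balanced pivots).** *Let $k\ge2$.*

1. *For all $n$ and $M$, we have $1/\beta(n,M,k)\le k\,\big(C(1+\tfrac{\ln k}{n})\big)^n$.*
2. *As $\ln k/n\to0$, uniformly in $M$,*
$$\ln\frac1{\beta(n,M,k)}\le\Big(\frac{\pi}{\sqrt6}+o(1)\Big)\sqrt{n\ln k}.$$
*Equality holds when $M\ge n^2$. When $M=2$, equality holds with $\ln2$ in place of $\pi/\sqrt6$.*

The first part is a weighted form of the standard divide-and-conquer decomposition of dominance relations (see Cardinal and Yuditsky, 2025). The second part is the main technical result. Its proof writes the indicator of $z\le x$ on the line as a sum of products, guided by an isotonic regression, and then applies this decomposition to each coordinate in turn.

### 4.2 From pivots to certificates

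The algorithm maintains weights on candidate cuts, using the reweighting scheme of Littlestone (1988), Clarkson (1995) and Brönnimann and Goodrich (1995). Reweighting needs no queries. It continues until the density is large enough for Theorem 2 to supply a useful test.

> **Certify$(\tau,k)$.** Set $w\equiv1$ on $\mathcal X$, $V:=U_\tau$ and $s:=0$. Repeat:
>
> 1. If $V=\emptyset$, return *success*. Otherwise, if $w(\mathcal X)<2^{s/k}$, return *failure*.
> 2. If some $x\in V$ has $w(\le x)<w(\mathcal X)/(2k)$, double $w(z)$ for all $z\le x$, increase $s$ by one, and go to step 1.
> 3. Let $\nu:=w/w(\mathcal X)$ and let $\mu$ be uniform on $V$. Test a pivot $p$ of maximum balance.
> 4. If $p\in\mathcal G$, set $w(z):=0$ for all $z\le p$. Otherwise, record the cut $p$ and delete from $V$ the points it covers.
>
> **Algorithm 1.** For $k=1,2,4,\dots$:
>
> 1. Run a binary search over the sorted values $\tau$ of $f$ on $\mathcal X\cap\mathcal H$. Move down when Certify$(\tau,k)$ succeeds and up when it fails.
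> 2. Maximise $f$ over the points of $\mathcal X\cap\mathcal H$ not covered by any recorded cut. Test the maximiser, and return it if it is feasible.

**Theorem 3 (Instance-wise guarantee).** *For every instance, every $k\ge1$ and every $\tau$ with $\kappa(\tau)\le k$, the cuts recorded by Algorithm 1 form a $\tau$-certificate after*
$$O\Big((n\ln M)^2\sum_{j\ge1:\ 2^j\le4k}\frac1{\beta(n,M,2^j)}\Big)\ \le\ k\,e^{C\Psi(n,4k)}\ln^2M$$
*feasibility tests. For fixed $n$, this is $O_n(k\ln^n(2k)\ln^2M)$. If only one point of $\mathcal X\cap\mathcal H$ has value $f^\star$, the algorithm returns it within the same bound for $k=\max\{1,\kappa(f^\star)\}$.*

The last condition holds after any tie-breaking perturbation of $f$, with $\kappa$ measured for the perturbed objective. Some such condition is necessary. Take $M=2$, $n$ even and $f(x)=\min\{\sum_ix_i,n/2\}$. If one hidden point of weight $n/2$ is feasible along with all lighter points, then $\kappa(f^\star)=0$, yet finding the optimum takes exponentially many tests.

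## 5 Lower bounds

Conversely, a pair of measures with no balanced pivot yields a hard constraint. We plant a random certificate drawn from $\nu$. We then declare infeasible every point whose test would have a good chance of revealing part of it. These extra cuts conceal the certificate, and each of them covers very little of $\mu$.

**Proposition 2 (Hard constraints).** *Let $f(x)=\sum_ix_i$, $\mathcal H=\mathbb R^n_+$ and $\Lambda:=\ln(20M^n)$. Let $\nu,\mu$ be probability measures on $\mathcal X$, and let $\mathcal C_0\subset\mathcal X$, with $0\notin\mathcal C_0\cup\operatorname{supp}\nu$. Suppose that:*

1. *$\mu$ is supported on points of $U_\tau$ that dominate no point of $\mathcal C_0$;*
2. *every $x\in U_\tau$ dominates a point of $\mathcal C_0$ or satisfies $\nu(\le x)\ge\delta$;*
3. *every pivot has balance at most $\beta$, and $\mu(\ge z)\le\bar\delta$ for all $z\in\operatorname{supp}\nu$.*

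*Then for every $k\ge|\mathcal C_0|+20\Lambda/\delta$,*
$$Q(n,M,k)\ge\frac{1}{4\beta\,(1+\Lambda\bar\delta/\delta)\,\lceil\log_2(nM)\rceil}.$$

Appendix A.5 constructs three such pairs, from integer partitions, random sets and tilings by rectangles.

The difficulty remains when an optimal point is supplied. Fix $x^\circ\in\mathcal X$ with $f(x^\circ)=\tau$, and add $[0,x^\circ]$ to the feasible set. Replace each cut $z\le x^\circ$ by the at most $n$ grid points obtained by raising one coordinate $z_i$ to $x_i^\circ+1$. This multiplies the certificate size by at most $n$, and the task becomes that of verifying that $x^\circ$ is optimal.

## 6 Conclusion

We determined how many constraint evaluations are needed to certify a monotone problem, in terms of its smallest polyblock certificate. The overhead $e^{\Theta(\Psi(n,k))}$ is what a perfect learned model can remove. On grids of polynomial resolution, exponentially many evaluations are needed only when the certificate itself is exponentially large.

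The results concern noiseless queries. Algorithm 1, as written, stores weights on the whole grid, and we do not claim that it is a practical solver. The constant in the exponent remains open for polynomial $k$ and for $\ln k=\Omega(n)$, and we give no matching lower bound for $k<n^3$.

## A Proofs

### A.1 Proof of the certificate benchmark

*Proof of Proposition 1.* For the upper bound, compute a smallest certificate for the model and test its points. Announce the bound only if all of them are infeasible.

For the lower bound, consider a run that announces $f^\star\le\tau$. Attach at most one point to each query:

- to a value query with $g(v)>u$, attach $\lceil v\rceil$;
- to a radial query with $y\ge u$ and answer $\rho>0$, attach the least element of the chain $\{\lceil v/r\rceil:0<r<\rho\}$.

All attached points lie outside $\mathcal G$. Suppose some $x\in U_\tau$ dominates none of them. Let $g'$ equal $\min\{g,u\}$ on $[0,x]$ and $g$ elsewhere. Then $g'$ is increasing and makes $x$ feasible.

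A value answer changes only if $v\le x$ and $g(v)>u$. A radial answer changes only if $y\ge u$ and $v/r\le x$ for some $r<\rho$. In both cases $x$ would dominate the attached point. The run on $g'$ is therefore identical, contradicting soundness. Hence the attached points in $\mathcal X$ form a $\tau$-certificate. ∎

### A.2 Proof of the existence of balanced pivots

All measures here are finitely supported, and $Z\sim\nu$, $X\sim\mu$ are independent. Sets $S\subset\operatorname{supp}\nu$ and $T\subset\operatorname{supp}\mu$ are *separated on* $I\subset[n]$ if $z_i\le x_i$ for all $z\in S$, $x\in T$ and $i\in I$. If non-empty sets are separated on $[n]$, the coordinatewise maximum of $S$ is a pivot of balance at least $\min\{\nu(S),\mu(T)\}$.

We begin with the halving decomposition familiar from Christ and Kiselev (2001).

**Lemma 1.** *Let $\nu,\mu$ be measures on $\mathbb R$ whose total masses sum to $\omega$. The pairs $z\le x$ in their supports can be partitioned into finitely many rectangles $S\times T$, arranged in levels $j\ge0$. Level $j$ has at most $2^j$ rectangles, each with $\nu(S)+\mu(T)\le2^{-j}\omega$.*

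*Proof.* Take an atom $p$ that is a median of $\nu+\mu$, and use the rectangle $\{z\le p\}\times\{x\ge p\}$. Each remaining pair lies entirely below $p$ or entirely above $p$. Each side has mass at most $\omega/2$, so we recurse on both. ∎

*Proof of Theorem 2(1).* Let $0<\gamma\le\frac12$. The rectangles of Lemma 1 satisfy
$$\sum(\nu(S)+\mu(T))^{1+\gamma}\le\frac{\omega^{1+\gamma}}{1-2^{-\gamma}}\le\frac2\gamma\,\omega^{1+\gamma}.$$
Apply the lemma to the first coordinate, then to the second coordinate inside each rectangle, and so on. This partitions $\{z\le x\}$ into rectangles separated on $[n]$, with $\sum(\nu(S)+\mu(T))^{1+\gamma}\le4(2/\gamma)^n$. If $b$ is the maximum balance, then
$$\frac1k\le\sum\nu(S)\mu(T)\le b^{1-\gamma}\sum(\nu(S)+\mu(T))^{1+\gamma}\le4b^{1-\gamma}(2/\gamma)^n.$$
Put $\ell=\ln k$ and $\gamma=n/(\ell+2n)$. We obtain
$$\ln\frac1b\le\Big(1+\frac n{\ell+n}\Big)\Big(\ell+\ln4+n\ln\big(4+\tfrac{2\ell}n\big)\Big)\le\ell+n\ln\big(1+\tfrac\ell n\big)+Cn.\qquad∎$$

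For the second part, write $\|\cdot\|_{[\theta]}$ for the norm of $L^{1/(1-\theta)}$. It is taken under $\nu$ for functions of $z$ and under $\mu$ for functions of $x$.

**Lemma 2 (One coordinate).** *Let $\nu,\mu$ be probability measures on $\mathbb R$, and let $0<\theta_1,\theta_2\le\theta$, where $\theta$ is below a small absolute constant. There are finitely many non-negative functions $a_j,b_j$ with $\mathbf 1[z\le x]=\sum_ja_j(z)b_j(x)$ on the supports and*
$$\sum_j\|a_j\|_{[\theta_1]}\|b_j\|_{[\theta_2]}\le1+\zeta\theta_1\theta_2+C\theta^3\ln\tfrac1\theta.\tag{A.1}$$
*If both measures are supported on $\{0,1\}$, then $\zeta$ may be replaced by $\ln^22$.*

*Proof.* Call the left side of (A.1) the *cost* of the decomposition, and put $\xi:=\theta\ln(1/\theta)$. We may assume $\theta_1,\theta_2\ge\theta^2$, since raising them to this value increases the norms and changes $\theta_1\theta_2$ by at most $\theta^3$. By shifting $\nu$ slightly to the left, we may also assume that the supports are disjoint.

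*(Isotonic blocks.)* Let $m:=\theta_1\nu+\theta_2\mu$. For a set $B$ of atoms, put $t(B):=\theta_2\mu(B)/m(B)$. Take the longest initial segment of atoms that minimises $t$, remove it, and repeat. This is the isotonic regression of Ayer et al. (1955).

The resulting blocks have strictly increasing values of $t$. Every initial segment $B'$ of a block $B$ has $t(B')\ge t(B)$, which means $\nu(B')\mu(B)\le\mu(B')\nu(B)$. Hence, when $\mu(B)>0$,
$$\Pr(Z<X,\ Z,X\in B)\le\frac{\nu(B)}{\mu(B)}\sum_{x\in B}\mu(x)\,\mu\{x'\in B:x'<x\}\le\tfrac12\nu(B)\mu(B).\tag{A.2}$$
The outer inequality is trivial when $\mu(B)=0$. Write $t_z,t_x$ for the values of the blocks containing $z,x$. On the respective supports, $t_z<1$ and $t_x>0$.

*(The decomposition.)* For $s\in(0,1)$, define
$$a_s(z):=\frac{\mathbf 1[t_z\le s]}{1-t_z},\qquad b_s(x):=\frac{\mathbf 1[t_x>s]}{t_x}.$$
Then $\mathbf 1[z<x]=q(z,x)+r(z,x)$, where
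$$q:=\int_0^1a_s(z)b_s(x)\,ds=\frac{(t_x-t_z)^+}{(1-t_z)t_x},\qquad r:=\mathbf 1[z<x]\,\frac{t_z(1-t_x)}{(1-t_z)t_x}.$$
Both $q$ and $r$ take values in $[0,1]$. The integral is a finite sum because its integrand is piecewise constant in $s$. Put
$$\eta:=1-\mathbb Eq=\mathbb Er+\Pr(Z>X).$$
For blocks $B<B'$, the pairs $z\in B$, $x\in B'$ contribute exactly $\mu(B)\nu(B')=\Pr(X\in B,Z\in B')$ to $\mathbb Er$. Inside a block, $r=\mathbf 1[z<x]$, and (A.2) bounds its contribution by $\Pr(Z>X,\ Z,X\in B)$. Therefore $\mathbb Er\le\Pr(Z>X)$, that is,
$$\mathbb Er\le\eta/2.\tag{A.3}$$

*(An entropy bound.)* Let $d(s):=m\{t\le s\}-\theta_1$. Then $\mathbb Ea_s=1+d(s)/\theta_1$ and $\mathbb Eb_s=1-d(s)/\theta_2$. Since $\int_0^1a_s(z)\,ds=1$, we have $\int d=0$. Expanding $\mathbb Eq=\int\mathbb Ea_s\,\mathbb Eb_s\,ds$ now gives $\int d^2=\theta_1\theta_2\eta$.

Put $Y_1:=-\ln(1-t_Z)$ and $Y_2:=-\ln t_X$. The binary entropy in nats satisfies $\operatorname{Ent}(t)=\int_t^1\ln\frac s{1-s}\,ds$. Also $\int_0^1\ln\frac s{1-s}\,ds=0$ and $\int_0^1\ln^2\frac s{1-s}\,ds=\pi^2/3=2\zeta$. By Cauchy–Schwarz,
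$$\mathcal E:=\theta_1\mathbb EY_1+\theta_2\mathbb EY_2=\sum_Bm(B)\operatorname{Ent}(t(B))=\int_0^1d(s)\ln\frac s{1-s}\,ds\le\sqrt{2\zeta\theta_1\theta_2\eta}.\tag{A.4}$$

*(The cost of $q$.)* Let $\sigma_i:=\theta_i/(1-\theta_i)$ and $K_i:=\mathbb Ee^{\sigma_iY_i}\ge1$. Put $A_1(s):=\mathbb Ea_s^{1+\sigma_1}$ and $A_2(s):=\mathbb Eb_s^{1+\sigma_2}$. Then $\int A_i=K_i$. Since $q\le1$,
$$\int A_1A_2=\mathbb E\big[q\,e^{\sigma_1Y_1+\sigma_2Y_2}\big]\le\mathbb Eq+K_1K_2-1=K_1K_2-\eta.$$
By the weighted AM–GM inequality, the cost of $q$ is
$$\int A_1^{1-\theta_1}A_2^{1-\theta_2}\le\int\big[(1-\theta_1-\theta_2)A_1A_2+\theta_2A_1+\theta_1A_2\big]\le K_1K_2-(1-2\theta)\eta.$$

The identities $\theta_1\nu(B)=(1-t(B))m(B)$ and $\theta_2\mu(B)=t(B)m(B)$ give
$$\Pr(Y_i>y)\le e^{-y}(\theta_1+\theta_2)/\theta_i\le2e^{-y}/\theta.$$
Split the integral $K_i-1=\sigma_i\int_0^\infty e^{\sigma_iy}\Pr(Y_i>y)\,dy$ at $y=3\ln(1/\theta)$. This yields
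$$K_i-1\le(1+O(\xi))\,\theta_i\mathbb EY_i+O(\theta^3).$$
As $\mathcal E=O(\theta)$, the cost of $q$ is at most
$$1+(1+O(\xi))\mathcal E-(1-2\theta)\eta+O(\theta^3).\tag{A.5}$$

*(The cost of $r$.)* On each rectangle $R$ of Lemma 1, $r$ is a product of a function of $z$ and a function of $x$. Since $0\le r\le1$ and $\theta_i\le\theta$, this product costs at most $r_R^{1-\theta}$, where $r_R:=\mathbb E[r\mathbf 1_R]$. At level $j$ we have $r_R\le4^{-j}$, so $\sum_Rr_R^{2/3}\le\sum_j2^{-j/3}\le5$. By Hölder's inequality and (A.3),
$$\sum_Rr_R^{1-\theta}\le5^{3\theta}(\eta/2)^{1-3\theta}\le(1+O(\xi))\,\eta/2+O(\theta^3).$$
The last step follows by treating $\eta\ge\theta^3$ and $\eta<\theta^3$ separately.

*(The total.)* Adding the two costs and using (A.4) gives at most
$$1+(1+O(\xi))\sqrt{2\zeta\theta_1\theta_2\eta}-(1-O(\xi))\,\eta/2+O(\theta^3).$$
Maximising over $\eta\ge0$ proves (A.1).

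*(Binary supports.)* The only block that can meet both supports consists of $x=0$ and $z=1$. The atom $z=0$ has $t=0$, and $x=1$ has $t=1$. Thus $r=0$ and $\eta=\nu(1)\mu(0)$. The inequality $\operatorname{Ent}(t)\le2\ln2\sqrt{t(1-t)}$ (Lin, 1991) gives $\mathcal E\le2\ln2\sqrt{\theta_1\theta_2\eta}$. Maximising (A.5) over $\eta$ proves the claim. ∎

**Lemma 3 (A group of coordinates).** *Let $\nu,\mu$ have density $e^{-\ell}>0$, let $I\subset[n]$, and let $0<\theta_1,\theta_2\le\theta$ with $\theta$ sufficiently small. There are sets $S,T$ separated on $I$, of masses $e^{-\alpha_1},e^{-\alpha_2}$, such that the density $e^{-\ell'}$ of the conditioned measures satisfies*
$$\ell'+\theta_1\alpha_1+\theta_2\alpha_2\le\ell+\zeta|I|\theta_1\theta_2+\Delta,\qquad\Delta:=C(n\theta^2+1)\,\theta\ln\tfrac1\theta.$$

*Proof.* Put $\vartheta_i:=\theta_i/(1-\theta)\le2\theta$. Let $K$ be the bound (A.1) for these exponents, so that $\ln K\le\zeta\theta_1\theta_2+O(\theta^3\ln\frac1\theta)$.

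*(Products.)* The indicator that $z_i\le x_i$ for all $i\in I$ has a decomposition $\sum_ja_j(z)b_j(x)$ of cost at most $K^{|I|}$ for the exponents $\vartheta_1,\vartheta_2$. To see this, add one coordinate at a time. For each current non-zero term $a(z)b(x)$, normalise the measures $a^{1/(1-\vartheta_1)}\nu$ and $b^{1/(1-\vartheta_2)}\mu$. Apply Lemma 2 to their marginals in the new coordinate. Multiplying the term by the resulting decomposition multiplies its cost by at most $K$.

*(From functions to sets.)* Let $\Gamma$ be the maximum of
$$\frac{\Pr(Z\in S,\ X\in T,\ Z\le X)}{\nu(S)^{1-\theta_1}\mu(T)^{1-\theta_2}}=e^{-\ell'-\theta_1\alpha_1-\theta_2\alpha_2}$$
over non-empty sets separated on $I$. The superlevel sets of $a_j$ and $b_j$ are separated on $I$. Writing each function as the integral of the indicators of these sets gives
$$e^{-\ell}=\sum_j\mathbb E\big[a_jb_j\mathbf 1[Z\le X]\big]\le\Gamma\sum_j\int_0^\infty\nu(a_j>s)^{1-\theta_1}ds\int_0^\infty\mu(b_j>s)^{1-\theta_2}ds.$$
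If $a^*$ is the decreasing rearrangement of $a$ on $[0,1]$, Hölder's inequality gives
$$\int_0^\infty\nu(a>s)^{1-\theta_1}ds=(1-\theta_1)\int_0^1a^*(v)v^{-\theta_1}dv\le\theta^{-\vartheta_1}\|a\|_{[\vartheta_1]}.$$
The same holds for $b$. Hence $e^{-\ell}\le\Gamma\,\theta^{-4\theta}K^{|I|}$, and taking logarithms finishes the proof. ∎

*Proof of the inequality in Theorem 2(2).* Lemma 3 controls only a weighted sum of $\alpha_1$ and $\alpha_2$. To control each of them, we apply it to successive groups of coordinates and adjust the exponents as we go.

Put $\ell:=\ln k$ and fix an integer $J\ge1$. Split $[n]$ into $J^2$ groups of size at most $h:=\lceil n/J^2\rceil$. For $0\le r\le J^2$, define
$$c_r:=\frac1{\zeta(1+1/J)\,h\,(r+J)}.$$
For $r\ge1$ we have $(1+1/J)c_r\ge c_{r-1}$, and so
$$c_{r-1}-c_r=\zeta(1+1/J)h\,c_{r-1}c_r\ge\zeta h\,c_{r-1}^2.\tag{A.6}$$
Define $A>0$ by $c_{J^2}A^2=(1+1/J)\ell$, and put $\theta:=c_0A$. As $\ell/n\to0$,
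$$A^2=(1+1/J)^3(1+o(1))\,\zeta n\ell,\qquad\theta=\Theta_J(\sqrt{\ell/n})\to0.$$
Since $\ell\ge\ln2$, the error term in Lemma 3 is $\Delta=o(\ell)$. We may therefore assume $J^2\Delta<\ell/J$.

We prove the following claim by induction on $r$. Suppose a pair has density $e^{-\ell_r}$, and its supports are separated outside the first $r$ groups. If $0<A_1,A_2\le A$ and
$$\ell_r+r\Delta<c_rA_1A_2,$$
then there are sets separated on $[n]$ with masses at least $e^{-A_1}$ and $e^{-A_2}$.

For $r=0$, take the supports. For $r\ge1$, apply Lemma 3 to group $r$ with $\theta_1=c_{r-1}A_2$ and $\theta_2=c_{r-1}A_1$. Both are at most $\theta$. By (A.6),
$$\begin{aligned}
\ell'+(r-1)\Delta&<(c_r+\zeta hc_{r-1}^2)A_1A_2-c_{r-1}(A_2\alpha_1+A_1\alpha_2)\\
&\le c_{r-1}(A_1A_2-A_2\alpha_1-A_1\alpha_2).
\end{aligned}$$
The left side is non-negative, so $\alpha_1<A_1$ and $\alpha_2<A_2$. The right side is at most $c_{r-1}(A_1-\alpha_1)(A_2-\alpha_2)$. The induction hypothesis applies to the conditioned pair with the budgets $A_i-\alpha_i$, which proves the claim.

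Taking $r=J^2$ and $A_1=A_2=A$ gives $\beta(n,M,k)\ge e^{-A}$. Since $J$ was arbitrary, the inequality follows. For $M=2$, the same argument applies with $\ln^22$ in place of $\zeta$. The matching examples are in Appendix A.5. ∎

### A.3 Proof of the instance-wise guarantee

*Proof of Theorem 3.* *(Correctness of Certify.)* On success, the recorded cuts cover $U_\tau$. Suppose $1\le\kappa(\tau)\le k$, and fix a smallest certificate. None of its points lies below a point of $\mathcal G$, so their weights are never set to zero. Each doubling affects at least one of them. One of them therefore has weight at least $2^{s/k}$, and failure is impossible. If $\kappa(\tau)=0$, success is immediate.

*(Cost of Certify.)* At step 3 the density is at least $1/(2k)$, so the pivot has balance at least $\beta:=\beta(n,M,2k)$. After $F$ answers "$p\in\mathcal G$" and $I$ answers "$p\notin\mathcal G$",
$$w(\mathcal X)\le M^ne^{s/(2k)}e^{-\beta F},\qquad|V|\le M^ne^{-\beta I}.$$
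The procedure continues only while $w(\mathcal X)\ge2^{s/k}$ and $|V|\ge1$. Since $e^{1/2}<2$, this bounds $s$ and forces $F,I\le n\ln M/\beta$. Certify therefore stops after at most $1+2n\ln M/\beta$ tests, whatever the value of $\kappa(\tau)$.

*(The outer loop.)* Each binary search makes $O(n\ln M)$ calls. We may assume that $\tau$ is a value of $f$ on $\mathcal X\cap\mathcal H$. Consider the first round whose guess is at least $k$, so that the guess is less than $2k$. As $\kappa$ is non-increasing, every call at a level at least $\tau$ succeeds. The search therefore certifies a level at most $\tau$. Summing over the rounds gives the first bound.

Choose a small constant $c_0>0$. For $\ln k\le c_0n$, we have $\Psi=\Theta(\sqrt{n\ln k})$ and use Theorem 2(2). For $\ln k>c_0n$, we have $\Psi=\Omega(n)$ and $n\ln(1+\ln k/n)\le2\Psi$, and we use Theorem 2(1). In both cases $1/\beta(n,M,k)\le ke^{C\Psi(n,k)}$. The sum over rounds is then dominated by a geometric series, and the factor $n^2$ is absorbed because $\Psi(n,4k)=\Omega(\sqrt n)$. The bound for fixed $n$ follows directly from Theorem 2(1).

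Finally, feasible points are never covered, so any returned point is optimal. Once $U_{f^\star}$ is covered, the uncovered maximiser has value $f^\star$. Under the uniqueness assumption, it is the optimum. ∎

### A.4 Proof of the reduction to hard constraints

*Proof of Proposition 2.* *(Simulating queries.)* For a downward closed set $G\subset\mathcal X$ containing $0$, let $g(v):=\mathbf 1[\lceil v\rceil\notin G]$ and $u:=0$. A value query needs at most one feasibility test. The radial inverse does not depend on $G$ unless $0\le y<1$. In that case it is determined by the last element of $G$ on the chain $\{\lceil\alpha v\rceil:\alpha\ge0\}\cap\mathcal X$. This chain has at most $nM$ elements, so $\lceil\log_2(nM)\rceil$ tests suffice. It remains to bound the number $q$ of feasibility tests.

*(The random instance.)* Put $\lambda:=\Lambda/\delta$. Form $\mathcal C$ by including each $z\in\mathcal X$ independently with probability $1-e^{-\lambda\nu(z)}$. Call $p$ *heavy* if $\nu(\le p)>\beta$. Let $G$ consist of the points that are not heavy and dominate no point of $\mathcal C\cup\mathcal C_0$. Then $G$ is downward closed and contains $0$.

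Each point of $U_\tau$ is missed by $\mathcal C\cup\mathcal C_0$ with probability at most $e^{-\Lambda}$, and $\mathbb E|\mathcal C|\le\lambda$. By a union bound and Markov's inequality, $\kappa(\tau)\le k$ with probability at least $9/10$. The algorithm thus accepts $G$ with probability at least $3/5$.

Draw $X\sim\mu$ independently, and let $G':=G\cup\{p\in\mathcal X:p\le X\}$. This instance has $f^\star>\tau$, so it is accepted with probability at most $1/3$. Run the algorithm on both instances with the same random bits. The runs agree unless the run on $G$ tests some $p\notin G$ with $p\le X$. This event must therefore have probability at least $3/5-1/3>1/4$.

*(Few tests cover little.)* The run on $G$ is independent of $X$. A heavy test has $\mu(\ge p)\le\beta$ by the balance assumption. A test above a point of $\mathcal C_0$ has $\mu(\ge p)=0$.

At every non-heavy test $p$, expose whether each $z\le p$ belongs to $\mathcal C$. Heavy tests have answers that do not depend on $\mathcal C$, so the exposed information determines all answers so far. Unexposed points therefore keep their original independent law. Each test exposes at most $\lambda\beta$ new members of $\mathcal C$ in conditional expectation.

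Each exposed member covers $\mu$-mass at most $\bar\delta$, and every remaining infeasible test lies above an exposed member. Hence $1/4\le q\beta+q\lambda\beta\bar\delta$, as required. ∎

### A.5 Three families without balanced pivots

In the first two families, $\ell\ge\ln2$ and $\ell/n\to0$, and we take $\mathcal C_0=\emptyset$, $\delta=e^{-\ell}$ and $\bar\delta=1$.

**Integer partitions.** Let $M\ge n^2$, and put
$$j_0:=\lceil\ell^{3/4}n^{1/4}\rceil,\qquad L:=\lfloor(1-\ell/j_0)\,n\ell\rfloor,\qquad\tau:=n(M-1)-L-1.$$
Then $L\sim n\ell$, $L\le M-1$ and $j_0=o(\sqrt L)$. Write $\bar x:=(M-1)\mathbf 1-x$, so that $U_\tau=\{x:\sum_i\bar x_i\le L\}$. Let $y_j(p)$ be the fraction of coordinates $i$ with $\bar p_i\ge j$.

To define $\nu$, draw independent uniform indices $i_j\in[n]$ for $j_0<j\le L$, and set
$$\bar z_i:=\min\big(\{M-1\}\cup\{j-1:i_j=i\}\big).$$
Then $z\ne0$, and $z\le p$ exactly when $\bar p_{i_j}<j$ for all $j$. Thus
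$$\nu(\le p)=\prod_{j_0<j\le L}(1-y_j(p)).\tag{A.7}$$
For $x\in U_\tau$, we have $\sum_{j\ge1}y_j(x)\le L/n$, and $y_j(x)\le\ell/j_0$ for $j>j_0$. The inequality $\ln(1-y)\ge-y/(1-y)$ gives $\nu(\le x)\ge e^{-\ell}$.

Let $\mathcal P$ be the set of partitions of $L$ into parts larger than $j_0$. Each has at most $L/j_0\le n$ parts. To define $\mu$, choose a uniform member of $\mathcal P$ and place its parts on distinct uniformly random coordinates of $\bar x$, with zeros elsewhere.

The event $x\ge p$ requires each part $j$ to land on a coordinate with $\bar p_i\ge j$. Place the parts in decreasing order. Given $s$ earlier successes, the next succeeds with probability $(ny_j(p)-s)/(n-s)\le y_j(p)$. Summing over all possible multiplicities of the parts,
$$\mu(\ge p)\le\frac1{|\mathcal P|}\prod_{j_0<j\le L}\ \sum_{m\ge0}y_j(p)^m.$$
If one of these $y_j(p)$ equals $1$, then $\nu(\le p)=0$. Otherwise the geometric series cancel the factors in (A.7). In both cases
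$$\nu(\le p)\,\mu(\ge p)\le1/|\mathcal P|.$$

By Hardy and Ramanujan (1918), $L$ has $\exp((2+o(1))\sqrt{\zeta L})$ partitions. Map each into $\mathcal P$ by deleting the parts of size at most $j_0$ and adding their total to the largest remaining part. If no part remains, use the single part $L$. The image and the deleted parts determine the original partition. With $s=j_0/L$, the number of possible deleted multisets is at most
$$e^{sL}\prod_{j\le j_0}\frac1{1-e^{-sj}}\le e^{j_0}\prod_{j\le j_0}\frac{2L}{j_0j}\le\Big(\frac{2e^2L}{j_0^2}\Big)^{j_0}=e^{o(\sqrt L)}.$$
Every pivot therefore has balance at most
$$\beta:=|\mathcal P|^{-1/2}=\exp\big(-(1+o(1))\sqrt{\zeta n\ell}\big).\tag{A.8}$$

**Random sets.** This is a version of the classical example of Babai et al. (1986). Let $M=2$, $s:=\lfloor\sqrt{n\ell}-\ell\rfloor$ and $\tau:=n-s-1$. Let $\nu$ be the law of the indicator of $s$ coordinates sampled with replacement. Let $\mu$ be uniform on the points with exactly $s$ zeros.

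For $x\in U_\tau$, we have $\nu(\le x)\ge(1-s/n)^s\ge e^{-s^2/(n-s)}\ge e^{-\ell}$. If a fraction $y$ of the coordinates of $p$ are ones, then $\nu(\le p)=y^s$ and $\mu(\ge p)\le(1-y)^s$. Every pivot thus has balance at most
$$\beta:=2^{-s}=2^{-(1+o(1))\sqrt{n\ell}}.\tag{A.9}$$
Taking $\ell=\ln k$ in (A.8) and (A.9) proves the equalities in Theorem 2(2).

**Tilings.** This family follows the rectangle constructions used in range searching (Chazelle, 1990). For an integer $D\ge1$, let $N:=D^{D-1}$. For each $0\le j<D$, tile $\{0,\dots,N-1\}^2$ by translates of a $D^j\times D^{D-1-j}$ rectangle. There are $DN$ tiles in total, each containing $N$ points. Encode points and tiles by
$$(s,t)\mapsto(s,\,N-1-s,\,t,\,N-1-t),$$
$$[s_1,s_2]\times[t_1,t_2]\mapsto(s_1,\,N-1-s_2,\,t_1,\,N-1-t_2).$$
A tile lies below a point exactly when it contains that point. Let $\nu_D$ and $\mu_D$ be uniform on the encoded tiles and points. Then $\nu_D(\le x)=\mu_D(\ge z)=1/N$ for every point $x$ and tile $z$.

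Suppose $p$ has $i\ge1$ tiles below it and at least one point above it. These tiles intersect, so they come from different tilings. Their intersection has at most $ND^{1-i}$ points and contains every point above $p$. Hence
$$\nu_D(\le p)\,\mu_D(\ge p)\le\frac i{DN}\cdot\frac{D^{1-i}}N\le\frac1{DN^2}.$$

Now take the product of $d:=\lfloor n/4\rfloor$ such pairs, with parameters $D_j$ and $N_j\le M-1$, and set any unused coordinates to zero. Assume that some $D_j\ge2$, so that $0\notin\operatorname{supp}\nu$. Put $\tau:=2\sum_j(N_j-1)-1$.

For each of the two coordinate pairs in factor $j$, place in $\mathcal C_0$ the vectors equal to $(s,N_j-s)$ on that pair and zero elsewhere, for $0\le s\le N_j$. Also add the unit vectors of the unused coordinates. A point dominates no member of $\mathcal C_0$ exactly when its unused coordinates vanish and every pair sum in factor $j$ is at most $N_j-1$. Such a point lies in $U_\tau$ exactly when it lies in $\operatorname{supp}\mu$. Proposition 2 therefore applies with
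$$\delta=\bar\delta=\prod_jN_j^{-1},\qquad\beta=\delta\prod_jD_j^{-1/2},\qquad|\mathcal C_0|\le n(1+1/\delta).\tag{A.10}$$

### A.6 Proof of the query complexity bounds

*Proof of Theorem 1.* *(Upper bounds.)* Run Algorithm 1 for the number of tests in Theorem 3, and accept if its cuts cover $U_\tau$. In the stated ranges, $n\ln M\le n^2\ln k$. Moreover $\Psi=\Omega(\sqrt n)$ and $\ln(\ln k/n)\le2\Psi/n$, so
$$\ln(n\ln k)=o(\Psi(n,k))\quad\text{as }n\to\infty,\text{ uniformly in }k\ge n^3.\tag{A.11}$$
All three upper bounds now follow from Theorems 2 and 3.

*(Choice of parameters.)* For the lower bounds, put
$$\ell:=\ln\frac{k}{50n^2\ln k}.$$
For large $n$ we have $\ell\ge\frac14\ln k$, and $\ell\sim\ln k$ whenever $\ln k/\ln n\to\infty$. Also $\Lambda\le2n^2\ln k$. The size condition of Proposition 2 therefore holds whenever $\delta\ge e^{-\ell}$ and $|\mathcal C_0|\le n(1+e^\ell)$.

*(Small certificates.)* For the first two families, Proposition 2 gives
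$$Q(n,M,k)\ge\frac1{4\beta k\lceil\log_2(nM)\rceil}.$$
When $\ln k/n\to0$, we have $\ln k=o(\sqrt{n\ln k})$. Equations (A.8) and (A.9) then prove the lower bounds in parts 2 and 3. Since $\ell\ge\frac14\ln k$, equation (A.8) also proves the lower bound in part 1 whenever $\ln k\le c_0n$, for a sufficiently small constant $c_0$.

*(Large certificates.)* Suppose $\ln k>c_0n$, so that $\ell\ge\frac12\ln k$ for large $n$. Use the tilings. Start with all $D_j=1$, and repeatedly raise a smallest $D_j$ by one for as long as $\prod_jN_j\le e^\ell$ remains true. Then $N_j\le M-1$ for all $j$, and some $D_j\ge2$.

Let $D:=\min_jD_j$, so that $D=O(\ln k)$. One more step would multiply the product by $(D+1)^D/D^{D-1}\le e(D+1)$ and leave every parameter at most $D+1$. Hence
$$\prod_jN_j\ge\frac{e^\ell}{e(D+1)},\qquad\ell\le dD\ln(D+1).$$
The first inequality, (A.10) and Proposition 2 give
$$Q(n,M,k)\ge k\,(n\ln k)^{-C}\prod_jD_j^{1/2}.$$
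The second inequality gives $\ln k\le nD^2$, and so $\Psi\le n\ln(1+D)$.

If $D\ge2$, then $\sum_j\ln D_j\ge d\ln D=\Omega(\Psi)$. If $D=1$, then $N_j=D_j\in\{1,2\}$ for every $j$, so $\sum_j\ln D_j\ge\ell-2=\Omega(n)=\Omega(\Psi)$. In both cases, (A.11) yields $Q(n,M,k)\ge ke^{c\Psi(n,k)}$. ∎
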